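# The barrier parameter needed for convergent interior point trajectories in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the parameter of a self-concordant barrier must be for its central path to converge to a single optimal solution. Consider a linear objective on a compact convex body in $R^n$ with an optimal set of dimension $m$, and let the barrier depend on both the body and the objective. In the worst case, the least parameter has order $(m+1)(n-m)$, and it is asymptotic to this number when $m$ and $n-m$ both tend to infinity. Its maximum over $m$ is $(1/4+o(1))n^2$, although every body has a barrier with parameter $n$. The lower bound already holds for minimizing a $C^\infty$ convex function over a polytope, in epigraph form. The same threshold governs the trajectories that combine the affine scaling and centering directions with a nonnegative centering weight that tends to zero and is not integrable. If integrable weights are also allowed, parameter $O(n^3)$ suffices for convergence from every interior point. The upper bounds are existence results.

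*2020 Mathematics Subject Classification.* Primary: 90C25, 90C51; Secondary: 52A40.

*Key words and phrases.* Convex programming, self-concordant barrier, central path, continuous trajectory, strong convergence.

## 1. Introduction

This paper concerns the convex programming problem

$$\min\ c^Tx\qquad s.t.\quad x\in\mathscr P, \tag{1}$$

where $\mathscr P\subset R^n$, $n\ge2$, is compact and convex with nonempty interior $\mathscr P^+$, and $c\ne0$. Let $\mathscr P^*$ be the optimal set and $m$ its dimension. A self-concordant barrier $F$ for $\mathscr P$ defines the central path $x_F(\mu)$ by

$$c+\mu\nabla F(x_F(\mu))=0,\qquad \mu>0. \tag{2}$$

It also defines the ordinary differential equation (ODE) system

$$\frac{dx}{dt}=-\nabla^2F(x)^{-1}\{c+\mu(t)\nabla F(x)\},\qquad x(0)=x_0\in\mathscr P^+, \tag{3}$$

which mixes the affine scaling and centering directions with a weight $\mu(t)\ge0$. For linear programming with the logarithmic barrier and a particular feedback weight, Sun and Liao [21] proved strong convergence: the solution of (3) tends to one optimal point. We ask whether a good barrier can secure strong convergence for every convex program, and with what parameter.

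The related literature falls into three groups.

a) Convergence theorems for linear programming trajectories were given by Adler and Monteiro [1], Monteiro [16], and Sun and Liao [21]. For nonlinear problems, the logarithmic central path converges under analyticity assumptions, see Monteiro and Zhou [17] and Graña Drummond and Peterzil [10], and for semidefinite programs, see Halická *et al.* [12].

b) Central paths without a limit were constructed by Gilbert, Gonzaga and Karas [9] and by Bolte and Pauwels [5]. These are the closest published results that we know. They concern particular barriers or penalties, and do not decide whether another barrier restores convergence.

c) Nesterov and Nemirovskii [19] showed that every convex body has a barrier with parameter $O(n)$, and that $n$ is sometimes necessary. After work of Güler [11], Hildebrand [13], and Bubeck and Eldan [6], parameter $n$ was attained by Lee and Yue [14] and by Chewi [7]. Allamigeon *et al.* [2] proved lower bounds valid for all barriers, but for iteration counts.

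Let $\vartheta^*(n,m)$ be the infimum of the numbers $\vartheta$ such that every problem (1) with $\dim\mathscr P^*=m$ has a $\vartheta$-barrier whose central path converges as $\mu\to0$. The barrier may depend on $\mathscr P$ and $c$. Put

$$\Theta=(m+1)(n-m),\qquad q=\min\{m+1,\,n-m\}.$$

Our main result (Corollary 1) is that, with an absolute constant $C$,

$$(\sqrt\Theta-1)^2\ \le\ \vartheta^*(n,m)\ \le\ \Big(1+C\sqrt{\ln(2q)/q}\Big)\,\Theta. \tag{4}$$

Thus strong convergence raises the worst-case parameter from $n$ to $(1/4+o(1))n^2$.

For the lower bound, we arrange that a convergent path pays a factor $m+1$ for the asymmetry of the optimal set and a factor $n-m$ for the asymmetry transversal to it. For the upper bound, we cancel the gradient of the universal barrier along the optimal set by adding a reflected copy of its partial minimum. An inequality for log-concave densities shows that this cancellation costs only about $\Theta$.

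Section 2 collects the facts on barriers that we use. Section 3 relates (3) to (2), constructs the barriers, and proves both bounds. Section 4 contains two examples, and Section 5 concludes.

## 2. Preliminaries and definitions

We write $D^jF(x)[h]$ for the $j$th derivative of $F$ along $h$, and $\|h\|_{F,x}=(D^2F(x)[h])^{1/2}$. The subscript $F$ is dropped when it is clear. The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones, and $C,C_0,C_1$ are absolute constants. The optimality gap is
$$g(x)=c^Tx-\min_{x'\in\mathscr P}c^Tx'.$$

### 2.1. Barriers and duality results

A convex $C^3$ function is *self-concordant* if $|D^3F(x)[h]|\le2\|h\|_x^3$. Consider a closed convex set that has nonempty interior and contains no line. A *$\vartheta$-barrier* for it is a self-concordant function on its interior that tends to $+\infty$ at every boundary point and satisfies $(DF(x)[h])^2\le\vartheta\|h\|_x^2$.

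A cone is *proper* if it is such a set, and $K^*$ denotes the dual of a cone $K$. A barrier for a proper cone is *normal* with parameter $\vartheta$ if $F(tx)=F(x)-\vartheta\ln t$ for $t>0$. This identity implies the required bound on $DF$. A barrier for $\mathscr P$ is *conic* with parameter $\vartheta$ if it is the restriction of such a barrier for the cone generated by $\{1\}\times\mathscr P$.

**Proposition 1.** [18, 19] *Let $F$ be a $\vartheta$-barrier, $x$ an interior point, and $r=\|h\|_x$.*

*(a) $\nabla^2F(x)$ is positive definite. If $r<1$, then $x+h$ is interior, and*
$$(1-r)\|v\|_x\le\|v\|_{x+h}\le\frac{\|v\|_x}{1-r},\qquad F(x+h)-F(x)-\nabla F(x)^Th\le-r-\ln(1-r).$$

*(b) If $x+h$ is interior, then*
$$F(x+h)-F(x)-\nabla F(x)^Th\ge r-\ln(1+r),\qquad(\nabla F(x+h)-\nabla F(x))^Th\ge\frac{r^2}{1+r}.$$

*(c) For every $x'$ in the set, $\nabla F(x)^T(x'-x)\le\vartheta$. If this quantity is nonnegative, then $\|x'-x\|_x\le\vartheta+2\sqrt\vartheta$.*

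*Suppose in addition that $F$ is normal on $K$ with parameter $\vartheta$.*

*(d) We have $-\nabla F(x)^Tx=\vartheta$, $\nabla^2F(x)x=-\nabla F(x)$, and $\|p\|_x\le-\nabla F(x)^Tp$ for $p\in K$.*

*(e) The conjugate $F_*(s)=\sup_x\{-s^Tx-F(x)\}$ is normal on $K^*$ with parameter $\vartheta$. The maps $-\nabla F$ and $-\nabla F_*$ are mutually inverse, and so are the Hessians at corresponding points.*

*(f) Let $\pi$ be a surjective linear map with $K\cap\ker\pi=\{0\}$. Then $G(u)=\min\{F(x):\pi x=u\}$ is normal on $\pi K$ with parameter $\vartheta$. At the minimizer $x$, we have $\nabla F(x)=\pi^T\nabla G(u)$ and $\|\pi h\|_{G,u}\le\|h\|_{F,x}$.*

Part (a) has two consequences. If an affine function $\ell$ is nonnegative on the set, then
$$|D\ell[h]|\le\ell(x)\|h\|_x. \tag{5}$$
If the set has diameter $d$, then
$$\nabla^2F(x)\succeq d^{-2}I. \tag{6}$$

### 2.2. The universal barrier and perturbations

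**Proposition 2.** [6, 11] *For a proper cone $K\subset R^N$, the real analytic function*
$$U_K(x)=\ln\int_{K^*}\exp(-s^Tx)\,ds$$
*is a normal barrier with parameter $N$.*

A linear change of coordinates changes $U_K$ only by an additive constant.

**Lemma 2.1.** *Let $F_1,F_2$ be self-concordant on an open convex set, and let $A\ge1$. Let $P$ be a $C^3$ function on that set with*
$$|D^2P(x)[h]|\le A^2\|h\|_{F_1,x}^2,\qquad|D^3P(x)[h]|\le2A^3\|h\|_{F_1,x}^3.$$
*Then $9(2A^2F_1+F_2+P)$ is self-concordant.*

**Proof:** Put $a=A\|h\|_{F_1,x}$ and $b=\|h\|_{F_2,x}$. The second derivative of $2A^2F_1+F_2+P$ is at least $a^2+b^2$. Its third derivative is at most $6a^3+2b^3\le6(a^2+b^2)^{3/2}$ in absolute value. Multiplication by $9$ turns the constant $6$ into $2$. □

## 3. The interior point continuous trajectories

### 3.1. The relation to the central path

**Assumption 3.1.** The data $\mathscr P$ and $c$ are as in (1). The weight $\mu(t)$ in (3) is continuous, nonnegative, and tends to zero as $t\to\infty$.

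This assumption is in force throughout. The next proof uses the Legendre coordinates of Bayer and Lagarias [3]; compare [16] and [21, Proposition 4].

**Proposition 3.** *Let $F$ be a $\vartheta$-barrier for $\mathscr P$, and put $\rho(t)=\exp(-\int_0^t\mu)$. The system (3) has a unique solution on $[0,\infty)$, with the following properties.*

*(a) The point $x(t)$ minimizes $F(x)-\rho(t)\nabla F(x_0)^Tx$ on its level set of $g$, and $g(x(t))\to0$.*

*(b) If $\int_0^\infty\mu=\infty$, then $x(t)$ has the same accumulation points as $x_F(\mu)$ has for $\mu\to0$.*

**Proof:** The map $\nabla F:\mathscr P^+\to R^n$ is a diffeomorphism. In the variable $p=\nabla F(x)$, the system reads $\dot p=-c-\mu p$. Hence
$$\nabla F(x(t))=\rho(t)p_0-\nu(t)c,\qquad p_0=\nabla F(x_0),\quad\dot\nu=1-\mu\nu,\quad\nu(0)=0.$$
This gives existence, uniqueness and the minimizing property. Since $\mu(t)\to0$, we have $\nu(t)\to\infty$. Proposition 1(c), with $x'$ optimal, gives $\nu(t)g(x(t))\le\vartheta+d\|p_0\|$. This proves (a).

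By (2), the gap $g(x_F(\mu))$ is continuous and strictly increasing in $\mu$, and it is at most $\vartheta\mu$. For large $t$, let $\tilde x(t)$ be the central path point with the same gap as $x(t)$. By (6),
$$d^{-2}\|x-\tilde x\|^2\le(\nabla F(x)-\nabla F(\tilde x))^T(x-\tilde x)=\rho\,p_0^T(x-\tilde x).$$
So $x(t)-\tilde x(t)\to0$ if $\rho(t)\to0$. Every tail of the trajectory passes through all sufficiently small positive gaps, and (b) follows. □

### 3.2. The construction of the barrier

Put
$$k=m+1,\qquad w=n-m,\qquad N=n+1=k+w,$$
so that $\Theta=kw$. In this subsection $m\ge1$.

Choose affine coordinates $x=(z,g,y)\in R^m\times R\times R^{w-1}$ in which $g$ is the gap and the affine hull of $\mathscr P^*$ is $\{g=0,\ y=0\}$. Write $\mathscr P^*=\Phi\times\{0\}$. By compactness, $y\to0$ uniformly on $\mathscr P$ as $g\to0$. We use three proper cones:

- $K$ is generated by $\{1\}\times\mathscr P$ and has coordinates $(\tau,z,g,y)$.
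- $Q$ is the projection of $K$ onto the coordinates $u=(\tau,z,g)$.
- $K_0$ is generated by $\{1\}\times\Phi$, so that $Q\cap\{g=0\}=K_0\times\{0\}$.

Let $\varphi(z)=U_{K_0}(1,z)$. After an affine change of $z$, we may assume that $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)=I$. For $z\in\Phi$, Proposition 1(d) at $(1,0)$ gives $k+\|z\|^2\le k^2$. Together with Proposition 1(a), this yields
$$\{z:\|z\|\le1\}\subset\Phi\subset\{z:\|z\|<k\}. \tag{7}$$
We write points of $Q^*$ as $s=(\sigma,\zeta,\gamma)$. By (7), they satisfy $\|\zeta\|\le\sigma$. Finally, define
$$G(u)=\min_yU_K(u,y).$$
This is a normal barrier for $Q$ with parameter $N$. It is real analytic by the implicit function theorem.

**Lemma 3.2.** *As $g\downarrow0$, the function $z\mapsto U_Q(1,z,g)+\ln g$ converges to $\varphi$, with all its derivatives, uniformly on compact subsets of $\operatorname{int}\Phi$.*

**Proof:** Fix $(p_0,1)\in\operatorname{int}Q$, and let $p=(1,z)$ range over a compact subset of $\operatorname{int}K_0$. For small $g>0$, the point $p-gp_0$ stays in a compact subset of $\operatorname{int}K_0$. In particular, $(p,g)\in\operatorname{int}Q$.

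For $b\in R^k$, put $\omega(b)=\sup\{-b^Tp':(p',1)\in Q\}$. Then $(b,\gamma)\in Q^*$ if and only if $\gamma\ge\omega(b)$. The set $\{p':(p',1)\in Q\}$ has recession cone $K_0$, so $\omega$ is finite on $\operatorname{int}K_0^*$ and infinite outside $K_0^*$. Integration over $\gamma$ gives
$$g\exp U_Q(p,g)=\int_{K_0^*}\exp(-b^Tp-g\,\omega(b))\,db.$$
Since $\omega(b)\ge-b^Tp_0$, the integrand is at most $\exp(-\epsilon\|b\|)$ for a fixed $\epsilon>0$. Dominated convergence applies to the integral and to its derivatives in $p$. □

The barrier $G$ need not have such a limit. However, it differs from $U_Q$ by an amount controlled by the number of eliminated variables alone. The next lemma is related to the Grünbaum-type inequality of Meyer *et al.* [15]. The estimate (9) in its proof is known; see [4, 8].

**Lemma 3.3.** *For all $u,v\in\operatorname{int}Q$,*
$$\nabla G(u)^T(v-u)\le U_Q(v)-U_Q(u)+w-1. \tag{8}$$
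*Moreover, $\|h\|_{G,u}\le8w\|h\|_{U_Q,u}$ for all $h$.*

**Proof:** If $w=1$, then $G=U_Q$ and both claims are clear. Let $w\ge2$. For $\eta\in R^{w-1}$, put
$$I_v(\eta)=\int_{\{s:\,(s,\eta)\in K^*\}}\exp(-s^Tv)\,ds.$$
This is finite because $v$ lifts to $\operatorname{int}K$. It is positive because $(1,0,0,0)\in\operatorname{int}K^*$. Marginals of log-concave functions are log-concave [20], so $\ln I_v$ is concave. Also, $\ln I_v(0)=U_Q(v)$.

Let $y$ attain the minimum defining $G(u)$. Let $(S,Y)$ be a random point of $K^*$ with density proportional to $\exp(-s^Tu-\eta^Ty)$. Differentiating $U_K$ gives $\mathbb ES=-\nabla G(u)$ and $\mathbb EY=0$. The density $f$ of $Y$ is log-concave and proportional to $I_u(\eta)\exp(-\eta^Ty)$.

For $0<a<1$, integrate the inequality $f(a\eta)\ge f(\eta)^af(0)^{1-a}$ and apply Jensen's inequality:
$$a^{-(w-1)}\ge\mathbb E\Big[\Big(\frac{f(0)}{f(Y)}\Big)^{1-a}\Big]\ge\exp\Big((1-a)\,\mathbb E\ln\frac{f(0)}{f(Y)}\Big).$$
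Letting $a\uparrow1$ and using $\mathbb EY=0$, we obtain
$$U_Q(u)-\mathbb E\ln I_u(Y)=\mathbb E\ln\frac{f(0)}{f(Y)}\le w-1. \tag{9}$$
The conditional expectation of $\exp(S^T(u-v))$ given $Y$ is $I_v(Y)/I_u(Y)$. Two more applications of Jensen's inequality give
$$\mathbb ES^T(u-v)\le\mathbb E\ln I_v(Y)-\mathbb E\ln I_u(Y)\le U_Q(v)-\mathbb E\ln I_u(Y).$$
Together with (9), this is (8).

Now let $\|h\|_{U_Q,u}=1/4$ and $r=\|h\|_{G,u}$. Add (8) for the pairs $(u+h,u+2h)$ and $(u,u-h)$. By Proposition 1(b),
$$r-1\le U_Q(u+2h)-U_Q(u+h)+U_Q(u-h)-U_Q(u)+2w-2.$$
Bound $U_Q(u+2h)$ and $U_Q(u-h)$ from above by Proposition 1(a), and $U_Q(u+h)$ from below by convexity. The linear terms cancel, and the right-hand side is at most $2w-1$. Hence $r\le2w$. □

Define
$$T=w+4\ln(w+1),\qquad\kappa_0=T/N.$$

**Lemma 3.4.** *There is $g_0>0$ such that the following holds. If $u=(\tau,0,g)$ with $0<g\le g_0\tau$, then $u\in\operatorname{int}Q$, and $(\sigma,\zeta,\gamma)=-\nabla G(u)$ satisfies:*

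*(a) $\sigma\le N/\tau$, and $\gamma/\sigma\to\infty$ as $g/\tau\to0$;*

*(b) $\|\zeta\|\le\kappa_0\sigma$;*

*(c) $\|(0,b,0)\|_{G,u}\le\min\{1,18\kappa_0\}\,\sigma$ for every unit vector $b\in R^m$.*

**Proof:** By homogeneity we take $\tau=1$, so that $\sigma+g\gamma=N$. The terms $o(1)$ below refer to $g\to0$ and come from Lemma 3.2.

(a) Apply (8) with $v=(1,0,g\exp w)$. This gives $-(\exp w-1)g\gamma\le-1+o(1)$. So $g\gamma$ is bounded below by a positive number, and (a) follows.

(b) Let $a=w/(w+1)$, and choose a unit vector $b$ with $\zeta^Tb=\|\zeta\|$. Apply (8) with $v=(1,-ab,(1-a)g)$. Proposition 1(a) for $\varphi$ gives
$$a(\|\zeta\|+g\gamma)\le-a-2\ln(1-a)+w-1+o(1).$$
For small $g$, therefore,
$$\|\zeta\|+g\gamma\le\frac{w+1}{w}\big(w-1+2\ln(w+1)\big)\le T. \tag{10}$$
If $T\le N$, then $\|\zeta\|/\sigma\le(T-g\gamma)/(N-g\gamma)\le T/N$, because $g\gamma>0$. If $T>N$, we use $\|\zeta\|\le\sigma$.

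(c) The points $(1,\pm b,0)$ lie in $Q$. Proposition 1(d) and the triangle inequality give $\|(0,b,0)\|_{G,u}\le\sigma$. This settles the case $T>N/2$. If $T\le N/2$, then $\sigma\ge N/2$ by (10). Lemmas 3.2 and 3.3 then give
$$\|(0,b,0)\|_{G,u}\le8w(1+o(1))\le9T\le18\kappa_0\sigma.\qquad\square$$

A reflected copy of $G$ will need a domain larger than $Q$. We now enlarge the domain without changing the gradient at the points of Lemma 3.4 with $g/\tau$ small.

**Lemma 3.5.** *Let $0<\delta\le1/10$, $\kappa=(1+40\delta)\kappa_0$, and $L=\{(\tau,z,0):\kappa\|z\|\le\tau\}$. There are a proper cone $\hat Q\supset Q+L$ and a function $\hat G$ on its interior such that:*

*(a) $\lambda\hat G$ is a normal barrier for $\hat Q$ with parameter $\lambda N$ whenever $\lambda\ge C_0\delta^{-2}\ln(1/\delta)$;*

*(b) $\nabla\hat G(\tau,0,g)=\nabla G(\tau,0,g)$ whenever $\tau,g>0$ and $g/\tau$ is sufficiently small.*

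**Proof:** We shrink the dual cone by adding a barrier to $G_*$, and we switch this barrier off near the relevant dual points.

*Step 1: the relevant dual points.* For $s=(\sigma,\zeta,\gamma)\in\operatorname{int}Q^*$, let $\bar s=(\sigma,\bar\zeta,\gamma)$ minimize $G_*$ with $\sigma$ and $\gamma$ fixed. Put
$$\Delta(s)=G_*(s)-G_*(\bar s).$$
By Proposition 1(f), the subtracted term is a self-concordant function of $(\sigma,\gamma)$. The function $\Delta$ is smooth and homogeneous of degree zero.

The point $u=-\nabla G_*(\bar s)$ has the form $(\tau,0,g)$. Proposition 1(d) and (5) give
$$\sigma\ge\|(1,0,0)\|_{G,u}\ge1/\tau,\qquad g\gamma=N-\sigma\tau\le N.$$
Let $\Lambda=N/g_0$. If $\gamma\ge\Lambda\sigma$, then $g/\tau\le g\sigma\le g_0$, so Lemma 3.4 applies. The local norms at $u$ and $\bar s$ are dual to each other. Hence, for every direction $h=(h_\sigma,h_\zeta,h_\gamma)$,
$$\|\bar\zeta\|\le\kappa_0\sigma,\qquad\|h_\zeta\|\le18\kappa_0\sigma\|h\|_{\bar s}. \tag{11}$$
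Here and in the rest of the proof, local norms are those of $G_*$.

*Step 2: estimates near these points.* Fix $\tau_0$ with $(\tau_0,0,1)\in\operatorname{int}Q$. On $\operatorname{int}Q^*$ define
$$f_1=\frac{\Delta}{\delta^2},\qquad f_2=\frac{(\tau_0+\Lambda)\sigma}{\tau_0\sigma+\gamma},\qquad f_3=\frac{\|\zeta\|^2}{\kappa^2\sigma^2}.$$
Let $V=\{f_1\le1,\ f_2\le1\}$, and take $s\in V$. Then $\gamma\ge\Lambda\sigma$, so (11) holds. Proposition 1(b) gives $\|s-\bar s\|_{\bar s}\le2\delta\le1/5$. Thus all local norms on the segment $[\bar s,s]$ agree up to an absolute factor, and (11) gives
$$\|\zeta\|\le(1+36\delta)\kappa_0\sigma,\qquad1-f_3\ge4\delta/5. \tag{12}$$

By Proposition 1(f), $D\Delta(s)[h]=(\nabla G_*(s)-\nabla G_*(\bar s))^Th$. This is at most $C\delta\|h\|_s$ in absolute value. Self-concordance of the two terms of $\Delta$, with the norm inequality in Proposition 1(f), gives $|D^j\Delta(s)[h]|\le C\|h\|_s^j$ for $j=2,3$. Next, (5) applies to the linear forms $\sigma$ and $\tau_0\sigma+\gamma$, and (11) gives $\|h_\zeta\|\le C\kappa\sigma\|h\|_s$. Consequently, on $V$ and for $j=1,2,3$,
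$$|D^jf_1[h]|\le C\delta^{-j}\|h\|_s^j,\qquad|D^jf_2[h]|+|D^jf_3[h]|\le C\|h\|_s^j. \tag{13}$$

*Step 3: the new dual barrier.* Fix a smooth function $\chi_0:R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. On the open convex cone
$$\mathscr D=\{s\in\operatorname{int}Q^*:\|\zeta\|<\kappa\sigma\},$$
which is nonempty by Lemma 3.4(b), put
$$\chi=\chi_0(f_1)\chi_0(f_2),\qquad\beta=-\ln(1-f_3).$$
The function $\chi$ vanishes outside $V$. By (12), (13), and the chain and product rules,
$$|D^j(\chi\beta)[h]|\le C\delta^{-j}\ln(1/\delta)\|h\|_s^j\qquad(j=2,3)$$
throughout $\mathscr D$. Write $(1-\chi)\beta=B+P$, where
$$B=-\ln(\kappa^2\sigma^2-\|\zeta\|^2),\qquad P=2\ln(\kappa\sigma)-\chi\beta.$$
The function $B$ is the standard self-concordant barrier of a second-order cone. Lemma 2.1 applies to $F_1=G_*$, $F_2=B$ and $P$, with $A=C\delta^{-1}\sqrt{\ln(1/\delta)}$. So, with
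$$H=G_*+\frac{(1-\chi)\beta}{2A^2},$$
the function $\lambda H$ is self-concordant for every $\lambda\ge18A^2$.

The term added to $G_*$ is nonnegative and homogeneous of degree zero. By (12), it tends to $+\infty$ as $f_3\uparrow1$. Therefore $\lambda H$ is a normal barrier for the closure of $\mathscr D$, with parameter $\lambda N$.

*Step 4: conjugation.* Let $\hat Q=\mathscr D^*$ and $\hat G=H_*$. The definition of $\mathscr D$ shows that $\hat Q$ contains both $Q$ and $L$. By homogeneity, the conjugate of $\lambda H$ is $\lambda\hat G$ plus a constant. This proves (a).

For (b), let $u=(\tau,0,g)$ and $s=-\nabla G(u)$. Then $s=\bar s$, so $f_1(s)=0$. If $g/\tau$ is small, then $s\in\mathscr D$ and $f_2(s)<1/2$ by Lemma 3.4. Hence $H=G_*$ near $s$. It follows that $\nabla H(s)=-u$, and so $\nabla\hat G(u)=-s$. □

### 3.3. Convergence analysis

**Theorem 3.6.** *Every problem (1) has a conic barrier $F$, depending on $\mathscr P$ and $c$, with parameter at most*
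$$\Big(1+C\sqrt{\ln(2q)/q}\Big)\,\Theta,$$
*whose central path converges to a point $x^*\in\mathscr P^*$. Under Assumption 3.1, every solution of (3) for this barrier with $\int_0^\infty\mu=\infty$ also converges to $x^*$.*

**Proof:** If $m=0$, the optimal solution is unique and the barrier $U_K$ suffices. Let $m\ge1$. Take $\delta,\kappa,\hat G$ as in Lemma 3.5, and put
$$\lambda=\max\{k\kappa,\ C_0\delta^{-2}\ln(1/\delta)\}.$$
By (7) and compactness, there is $M_1\ge0$ with $\|z\|\le k(\tau+M_1g)$ on $Q$. Take $(\tau_0,0,1)\in\operatorname{int}Q$, set $M=M_1+\tau_0$, and define
$$F(\tau,z,g,y)=U_K(\tau,z,g,y)+\lambda\,\hat G\big(\tau+Mg,\ -z/\lambda,\ g\big). \tag{14}$$

*The domain.* At a point of $\operatorname{int}K$ we have $g>0$. Since $\lambda\ge k\kappa$,
$$(\tau+Mg,-z/\lambda,g)=g(\tau_0,0,1)+(\tau+M_1g,-z/\lambda,0)\in\operatorname{int}Q+L\subset\operatorname{int}\hat Q.$$
So the second term of (14) is self-concordant on all of $\operatorname{int}K$. Being convex, it is bounded below on bounded sets. Thus $F$ is a normal barrier for $K$ with parameter $(1+\lambda)N$. We restrict it to $\tau=1$.

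*Convergence.* For small $g$, let $\bar x(g)=(0,g,y(g))$, where $y(g)$ minimizes $U_K(1,0,g,\cdot)$. Then $\nabla_yF(\bar x(g))=0$. By Lemma 3.5(b),
$$\nabla_zF(\bar x(g))=\nabla_zG(1,0,g)-\nabla_zG(1+Mg,0,g).$$
On the segment between these two arguments, Lemma 3.4 and Proposition 1(d) bound the local norms of $(1,0,0)$ and of every $(0,b,0)$ with $\|b\|=1$ by $N$. Hence
$$\|\nabla_zF(\bar x(g))\|\le MN^2g.$$
The central path point with gap $g$ minimizes $F$ over $(z,y)$. By (6), it lies within $d^2MN^2g$ of $\bar x(g)$, where $d$ is the diameter of $\mathscr P$ in the present coordinates. Since $\bar x(g)\to0$, the central path converges to $x^*=0\in\mathscr P^*$. The claim about (3) follows from Proposition 3(b).

*The parameter.* Put $\varepsilon=\sqrt{\ln(2q)/q}$. We have
$$k\kappa\ge\frac{kw}{k+w}\ge\frac q2,\qquad N\le\frac{2\Theta}q,\qquad Nk\kappa=(1+40\delta)\Big(1+\frac{4\ln(w+1)}w\Big)\Theta.$$
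Let $C_1$ be large compared with $C_0$. If $C_1\varepsilon\le1/10$, take $\delta=C_1\varepsilon$. Then $C_0\delta^{-2}\ln(1/\delta)\le q/2$, so $\lambda=k\kappa$. Since $\ln(w+1)/w\le q^{-1/2}$, we get $(1+\lambda)N\le(1+C\varepsilon)\Theta$.

Otherwise take $\delta=1/10$. Then $(1+\lambda)N\le C\Theta$. This suffices, because $\varepsilon$ is now bounded below by an absolute constant. □

When $\mu(t)$ is integrable, as for pure affine scaling, the starting point continues to influence the trajectory. A larger parameter covers this case too, and gives the conclusion of [21, Corollary 2] for every problem (1).

**Theorem 3.7.** *Every problem (1) has a conic barrier, depending on $\mathscr P$ and $c$, with parameter at most $1152(m+2)(n-m)^2$ and with the following property. For every $x_0\in\mathscr P^+$ and every weight satisfying Assumption 3.1, the solution of (3) converges to an optimal solution.*

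**Proof:** For $m=0$ we again use $U_K$. Let $m\ge1$, put $A=8w$, and define
$$F(u,y)=9\{2A^2U_Q(u)+U_K(u,y)-G(u)\}.$$
This function is self-concordant by Lemmas 2.1 and 3.3. Since $U_K-G\ge0$, it tends to $+\infty$ when $u$ approaches $\partial Q$. At every other boundary point of $K$, the term $U_K$ tends to $+\infty$ and the other terms stay bounded. So $F$ is normal, with parameter $18A^2(m+2)$, and
$$\min_yF(u,y)=18A^2U_Q(u).$$

Write the trajectory as $(z(t),g(t),y(t))$, and let $b=\nabla_zF(x_0)$. Recall that $y\to0$ uniformly on $\mathscr P$ as $g\to0$. By Proposition 3(a), the point $z(t)$ therefore minimizes the convex function
$$\Psi_t(z)=18A^2\{U_Q(1,z,g(t))+\ln g(t)\}-\rho(t)b^Tz$$
up to an error in value that tends to zero.

The monotone function $\rho$ has a limit $\rho_\infty$. By Lemma 3.2, $\Psi_t$ converges locally uniformly on $\operatorname{int}\Phi$ to $18A^2\varphi(z)-\rho_\infty b^Tz$. This limit has a unique minimizer $z_\infty\in\operatorname{int}\Phi$. Given a small sphere about $z_\infty$, there is $\epsilon>0$ such that $\Psi_t\ge\Psi_t(z_\infty)+\epsilon$ on the sphere for all large $t$. By convexity, the same holds outside the sphere. Hence $z(t)\to z_\infty$ and $x(t)\to(z_\infty,0,0)$. □

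### 3.4. Optimality of the parameter

We now construct a problem on which no barrier improves substantially on Theorem 3.6. As in the zigzag examples of [9], the level sets favor different parts of the optimal set at successive scales. A simplex of transversal variables makes this effect independent of the barrier.

Fix $n\ge2$ and $0\le m\le n-1$, with $k=m+1$ and $w=n-m$ as before. Let $\psi:R\to R$ be a $C^\infty$ convex function that vanishes on $(-\infty,0]$, is positive elsewhere, and has $\psi(1)=1$. For $j\ge1$, let $[j]\in\{1,\dots,k\}$ be congruent to $j$ modulo $k$. Put
$$a_j=\frac1{j!},\qquad\epsilon_1=\frac12,\qquad\epsilon_{j+1}=\frac{\epsilon_j\psi(a_j/j)}{2j^2},\qquad g_j=\sum_{i>j}\epsilon_i.$$
Since $\epsilon_{j+1}\le\epsilon_j/2$, we have
$$j^2g_j\le\epsilon_j\psi(a_j/j). \tag{15}$$
For $\xi\in R^k$ and $y\in R^{w-1}$, define
$$f(\xi,y)=\sum_{j\ge1}\epsilon_j\,\psi\big(e^Ty-a_j\xi_{[j]}\big).$$
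The series and all its derivatives converge locally uniformly, so $f$ is convex and $C^\infty$. Consider the problem
$$\begin{array}{ll}\min&g\\ s.t.&f(\xi,y)\le g\le2,\\ &\xi\ge0,\quad e^T\xi=1,\quad y\ge0,\quad e^Ty\le1.\end{array} \tag{16}$$
Its feasible set $\mathscr P$ is a convex body in an affine space of dimension $n$. The optimal value is $0$. Since $a_j\to0$, the optimal set is the $m$-dimensional simplex on which $g=0$ and $y=0$.

**Lemma 3.8.** *Let $\alp>1$. For each large $j$, let $x^j=(\xi^j,jg_j,y^j)\in\mathscr P$ satisfy*
$$\frac{\alpha x^j-x'}{\alpha-1}\in\mathscr P\qquad\text{for all }x'\in\mathscr P\text{ with }g(x')=g_j. \tag{17}$$
*Then $\liminf_{j\to\infty}\xi^j_{[j]}\ge w/\alpha$. In particular, if $x^j$ converges, then $\alpha\ge\Theta$.*

**Proof:** Take $j\ge\max\{k,\alpha/(\alpha-1)\}$, and define $w$ affine functions by
$$\ell_0=a_j(\xi_{[j]}+1/j)-e^Ty,\qquad\ell_i=y_i\quad(1\le i\le w-1).$$
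The point in (17) has gap at most $j^2g_j$. By (15), it satisfies $\psi(e^Ty-a_j\xi_{[j]})\le\psi(a_j/j)$. So all the $\ell_i$ are nonnegative there, which means that
$$\alpha\,\ell_i(x^j)\ge\ell_i(x'). \tag{18}$$

Let $\hat\xi$ have coordinate $[j]$ equal to $1-m/j$ and all other coordinates equal to $1/j$. Put $r=a_j(1-m/j)$. For $i<j$ we have $a_i\hat\xi_{[i]}\ge a_{j-1}/j=a_j\ge r$. Thus, if $y\ge0$ and $e^Ty\le r$, the first $j$ terms of $f(\hat\xi,y)$ vanish, and the remaining terms sum to at most $g_j$. Hence $x'=(\hat\xi,g_j,y)$ is feasible.

In (18), take $y=0$ for $i=0$, and take $y$ equal to $r$ times the $i$th unit vector for $i\ge1$. This gives $\alpha\ell_i(x^j)\ge r$ for every $i$. Summing over $i$, we get
$$\alpha\big(\xi^j_{[j]}+1/j\big)\ge w(1-m/j),$$
which proves the first claim. If $\xi^j$ converges, then all $k$ coordinates of its limit are at least $w/\alpha$. They sum to $1$, so $\alpha\ge kw$. □

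**Theorem 3.9.** *Let $F$ be any $\vartheta$-barrier for the feasible set of (16). If its central path converges, then $\vartheta\ge(\sqrt\Theta-1)^2$. If, in addition, $F$ is conic with parameter $\vartheta$, then $\vartheta\ge\Theta+1$.*

**Proof:** For large $j$, let $x^j=x_F(\mu_j)$ be the central path point with gap $jg_j$. Then $\mu_j\to0$. If $g(x')=g_j$, then (2) gives
$$\nabla F(x^j)^T(x'-x^j)=(1-1/j)\,g(x^j)/\mu_j\ge0.$$
By Proposition 1(a) and (c), condition (17) holds with $\alpha=1+\vartheta+2\sqrt\vartheta$. Lemma 3.8 gives $(1+\sqrt\vartheta)^2\ge\Theta$.

Now let $F$ be conic, and write $g(\mu)=g(x_F(\mu))$. Differentiating (2) and using (5), we find
$$g'(\mu)=\mu^{-2}c^T\nabla^2F^{-1}c\le g(\mu)^2/\mu^2.$$
So $1/g(\mu)-1/\mu$ is nondecreasing, and therefore $\liminf_{\mu\to0}g(\mu)/\mu\ge1$. Proposition 1(d), applied to the normal barrier that extends $F$, yields
$$\|(1,x')\|_{(1,x^j)}\le\vartheta-(1-1/j)\,g(x^j)/\mu_j\le\vartheta-1+o(1).$$
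Let $\alpha>\max\{1,\vartheta-1\}$. For large $j$, Proposition 1(a) places $\alpha(1,x^j)-(1,x')$ in the cone over $\mathscr P$, and this is (17). Lemma 3.8 gives $\alpha\ge\Theta$. Since $\Theta\ge2$, it follows that $\vartheta-1\ge\Theta$. □

**Corollary 1.** *For $n\ge2$ and $0\le m\le n-1$, the bounds (4) hold. In particular,*
$$\max_m\vartheta^*(n,m)=\frac{n^2}4+O\big(n^{3/2}\sqrt{\ln n}\big).$$
*The value $\vartheta^*(n,m)$ is unchanged if convergence is instead required of one, or of all, solutions of (3) whose weights satisfy Assumption 3.1 and $\int_0^\infty\mu=\infty$.*

**Proof:** Theorems 3.6 and 3.9 give (4). The largest value of $\Theta$ is $\lfloor(n+1)^2/4\rfloor$, and $\Theta\sqrt{\ln(2q)/q}\le n\sqrt{q\ln(2q)}$. The last assertion is Proposition 3(b). □

## 4. Illustrative examples

**Example 4.1.** For problem (16), the least parameter of a conic barrier with a convergent central path is exactly $\Theta+1$.

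The lower bound is Theorem 3.9. To attain it, let $\Sigma$ be the cyclic shift of the coordinates of $\xi$, and set
$$\hat{\mathscr P}=\{(\xi,g,y^0,\dots,y^m):(\Sigma^i\xi,g,y^i)\in\mathscr P,\ 0\le i\le m\}.$$
This convex body has dimension $m+1+k(w-1)=\Theta$. Since $f(\xi,0)=0$ for $\xi\ge0$, deleting $y^1,\dots,y^m$ maps it onto $\mathscr P$. Minimize the universal barrier of the cone over $\hat{\mathscr P}$ with respect to these variables. The result is a conic barrier for $\mathscr P$ with parameter $\Theta+1$, and its central path is the projection of the central path of $\hat{\mathscr P}$.

The latter path is fixed by the symmetry
$$(\xi,g,y^0,\dots,y^m)\mapsto(\Sigma\xi,g,y^1,\dots,y^m,y^0).$$
Hence $\xi=e/k$ along the path, and the path converges.

For $n=3$ and $m=1$, the threshold is $5$. The barrier $U_K$ has parameter $4$, so its central path has no limit on this problem.

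**Example 4.2.** Take $m=1$ in (16), and let $F$ be any $n$-barrier, such as the universal barrier of [14] or the entropic barrier of [6, 7]. Lemma 3.8 and the proof of Theorem 3.9 give
$$\limsup_{\mu\to0}\xi_i(\mu)\ge\frac{n-1}{(1+\sqrt n)^2}=1-\frac2{\sqrt n+1},\qquad i=1,2.$$
Since $\xi_1+\xi_2=1$, the central path has no limit for $n\ge10$. By continuity, its accumulation points cover at least the fraction $1-4/(\sqrt n+1)$ of the optimal segment.

## 5. Conclusion

Every problem (1) has a self-concordant barrier whose central path converges. In the worst case, the parameter required has order $(m+1)(n-m)$, and its maximum over $m$ is asymptotic to $n^2/4$. The barriers constructed here use the optimal set, so they determine what is possible but do not provide an algorithm.

Two questions remain open. The first is whether the exact conic value $\Theta+1$ of Example 4.1 suffices for every problem. The second is the order of the parameter needed for convergence of (3) from every interior point when integrable weights are allowed. Theorems 3.7 and 3.9, with Proposition 3, place it between $n^2$ and $n^3$.
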